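# No regret with delayed information: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Lagziel and Lehrer showed that a decision maker who learns about past states through delayed and noisy signals has a regret-free strategy, provided that the signals are sufficiently informative. We give a short proof of this theorem. At each stage the decision maker picks any sequence of past states that is consistent with his observations, and plays regret matching as if it were the true one. All but a vanishing fraction of his guesses are correct, and a single convexity inequality bounds his regret in terms of the wrong ones. The strategy has no blocks and no parameters to tune. The argument also covers signals that permit only statistical identification of the states, and it extends to approachability.

*Journal of Economic Literature* classification numbers: C72, D81, D83

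Keywords: Regret matching, delayed information, noisy signals, approachability.

## 1 Introduction

### 1.1 Regret-free strategies

To regret a decision, one has to know how it turned out. This knowledge is often slow to arrive. A retailer, for example, places new orders while the reports on earlier demand are still incomplete, and some of those reports will prove wrong.

In a sequential decision problem, a decision maker (DM) repeatedly chooses an action whose payoff depends on a state chosen by nature. His strategy is regret-free if, in the long run, he earns on average at least as much as any fixed action would have earned against the same states. Such strategies go back to Hannan [7], whose DM sees each state as soon as the stage ends.

Lagziel and Lehrer [11] allowed the information to be both late and noisy. Roughly, their main theorem says that a regret-free strategy exists whenever $m$ past states can be identified, with high probability, by stage $m+o(m)$. The purpose of this paper is to prove that theorem directly.

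### 1.2 Main results

The proof has two steps. First, suppose that after stage $n$ the DM guesses all past states and gets $e_n$ of them wrong. Regret matching based on these guesses is regret-free as long as $e_n=o(n)$ (Proposition 1). Second, under sufficiently informative signals, every guess that is consistent with the DM's observations is this accurate (Lemma 1). The only outside results needed are the Azuma–Hoeffding inequality and the Borel–Cantelli Lemma.

The hypothesis of the theorem is stated in [11] in terms of posterior probabilities, and is applied there as a bound on the probability of a wrong identification. We prove the conclusion under each of these two formulations (Theorems 1 and 2). In both, the $o(m)$ term may depend on the play and need not be known to the DM.

### 1.3 No-regret, approachability and inexact information

The proof in [11] is the only earlier proof of Theorem 1 that we know. It extends Blackwell's Approachability Theorem [3] to strategies that stay constant on blocks of stages. This takes two weighted versions of Blackwell's geometric argument, two lemmas on block lengths, and three propositions leading from deterministic signals to stochastic ones. None of these is needed here. In a later article, Lagziel and Lehrer [12] generalized Blackwell's condition to delayed information. Our comparisons refer to [11].

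Regret matching is due to Hart and Mas-Colell [8], and its tolerance of errors is known. Waugh, Morrill, Bagnell and Bowling [15] bounded its regret when it is run on estimated regrets. D'Orazio, Morrill and Wright [4] extended the bound to other notions of regret. Farina, Kroer and Sandholm [5] studied regret matching with predictions, and Morrill et al. [14] used predictions to simplify the analysis of estimation errors. Flaspohler et al. [6] showed that regret matching needs no tuning under delay. Bar-On and Mansour [2] analyzed exponential weights, with a tuned learning rate, when past observations are revised over time.

Proposition 1 is an almost-sure counterpart of the bound in [15], and we do not claim its underlying idea. Its proof dispenses with the second-order expansion used in [4, 15] and with the reduction to regularized leaders used in [6]. It treats the current state as one more state that the DM has missed, in the spirit of the "be the leader" argument (see Kalai and Vempala [10]).

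These works on learning take the estimates as given. Lemma 1 is what produces suitable estimates from the hypothesis of [11]. It uses a prior supported on two points, a familiar device in statistics (see Le Cam [13]).

### 1.4 Structure of the paper

Section 2 sets up the model and states the main theorem. Section 3 contains the entire proof. Section 4 treats the second formulation of the hypothesis, and Section 5 applies the argument to approachability and internal regret.

## 2 Regret-free strategies

### 2.1 The model

We work in the model of [11]. The DM has a finite set of actions $I$, nature has a finite set of states $J$, and the payoff function is $U:I\times J\to\mathbb R$. After a positive affine transformation we may assume that $0\le U\le 1$. At stage $n$ an action $i_n$ and a state $j_n$ are chosen simultaneously. We write $h_n=(i_1,j_1,\dots,i_n,j_n)$ for the resulting history, and call an infinite history a *play*.

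Information is governed by a *signaling function* $\psi$ and a *delay function* $\phi$. After stage $k$, a signal $s_k$ is drawn from a distribution $\psi(h_k)$ on a finite set $S_k$. It is delivered at the end of stage $\phi(h_k)\ge k$. The DM's *observation* at stage $n$ is therefore
$$o_n=\big(i_1,\dots,i_n,\ (s_k)_{k:\,\phi(h_k)\le n}\big).$$
We say that a value of $o_n$ is *possible after* $h_n$ if it has positive probability when the actions and states are fixed to be those of $h_n$.

The DM recalls what he has observed, so after stage $n$ he holds the *record* $(o_1,\dots,o_n)$.¹ His strategy $\sigma$ maps records to mixed actions. A strategy $\tau$ of nature maps histories to distributions on $J$. Together they induce a probability $\Pr_{\sigma,\tau}$ on plays and signals.

> ¹ In [11] a strategy is written as a function of the current observation. The strategies constructed there also recall earlier observations, since they keep playing a mixed action computed at an earlier stage. When $\phi(h_k)$ depends only on $k$, the observation $o_n$ determines the whole record.

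For each action $i\in I$, define the stage regret and the cumulative regret by
$$r_t(i)=U(i,j_t)-U(i_t,j_t),\qquad R_n(i)=\sum_{t=1}^n r_t(i).$$

**Definition 1.** *A strategy $\sigma$ is* regret-free *if, for every $\tau$ and every $i\in I$,*
$$\limsup_{n\to\infty}\frac{R_n(i)}{n}\le 0\qquad \Pr\nolimits_{\sigma,\tau}\text{-almost surely}.$$

### 2.2 The main result

**Definition 2.** *A play $(i_1,j_1,i_2,j_2,\dots)$ is* $(m,N,\rho)$-revealing *if the following holds. For every observation $o$ that is possible after $h_N$, and every pair $(\sigma,\tau)$ under which $o$ has positive probability, there is a set $A\subseteq\{1,\dots,N\}$ of $m$ stages such that*
$$\Pr\nolimits_{\sigma,\tau}\big(\text{the state at stage }k\text{ is }j_k\text{ for all }k\in A\ \big|\ o_N=o\big)\ge\rho .$$

**Definition 3.** *The functions $\psi,\phi$ are* sufficiently informative *if for every $(\sigma,\tau)$ there is $\alpha>1$ such that $\Pr_{\sigma,\tau}$-almost every play is $(m,N_m,1-m^{-\alpha})$-revealing for all large $m$, for some sequence $N_m=m+o(m)$.*

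These are Definitions 3 and 4 of [11]. We impose the inequality only for observations that can occur, and we let the sequence $(N_m)$ depend on the play. Both conventions can only weaken the hypothesis.

**Theorem 1. (Main Theorem of [11])** *Sufficiently informative functions $\psi,\phi$ guarantee the DM a regret-free strategy.*

## 3 Regret-free strategies with time delay

We use the Azuma–Hoeffding inequality [1, 9] in the following form. If $X_1,\dots,X_n$ are adapted to a filtration $(\mathcal F_t)$, with $\mathbf E[X_t\mid\mathcal F_{t-1}]\le0$ and $|X_t|\le b$, then for every $\lambda>0$,
$$\Pr\Big(\sum_{t=1}^nX_t\ge\lambda\Big)\le\exp\Big(-\frac{\lambda^2}{2nb^2}\Big).\tag{1}$$
Throughout, $\mathcal F_t$ is generated by $h_t$ and $s_1,\dots,s_t$, and $y^+=\max\{y,0\}$.

### 3.1 Regret matching with guessed states

A *guessing rule* assigns to every record of length $n$ a sequence of states $g^n=(g^n_1,\dots,g^n_n)\in J^n$. Earlier guesses may be revised freely. The number of errors is
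$$e_n=|\{k\le n:\ g^n_k\ne j_k\}|,\qquad e_0=0.$$

Given a guessing rule, let $\sigma^*$ be the strategy that at stage $t$ plays each action $i$ with probability $p_t(i)$ proportional to
$$w_t(i)=\Big(\sum_{k<t}\big[U(i,g^{t-1}_k)-U(i_k,g^{t-1}_k)\big]\Big)^+ .$$
If all the weights vanish, $p_t$ is uniform.

**Proposition 1.** *If $e_n=o(n)$ holds $\Pr_{\sigma^*,\tau}$-almost surely for every $\tau$, then $\sigma^*$ is regret-free.*

**Proof.** Fix $\tau$. The function $y\mapsto(y^+)^2$ is convex with derivative $2y^+$. Its tangent at $R_t(i)$ gives
$$\big(R_t(i)^+\big)^2-\big(R_{t-1}(i)^+\big)^2\le 2R_t(i)^+\,r_t(i).$$
The sum defining $w_t(i)$ differs from $R_t(i)$ only at the wrongly guessed stages and at stage $t$. All summands lie in $[-1,1]$, so $|R_t(i)^+-w_t(i)|\le2e_{t-1}+1$. Set $X_t=\sum_iw_t(i)r_t(i)$. Summing over $i$ and $t$, we obtain
$$\sum_{i\in I}\big(R_n(i)^+\big)^2\le2\sum_{t=1}^nX_t+2|I|\sum_{t=1}^n(2e_{t-1}+1).\tag{2}$$

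By assumption, the last sum is almost surely $o(n^2)$. As for the first sum, $w_t$ is a multiple of $p_t$, and hence
$$\mathbf E[X_t\mid\mathcal F_{t-1},j_t]=\sum_{i\in I}w_t(i)\Big(U(i,j_t)-\sum_{a\in I}p_t(a)U(a,j_t)\Big)=0 .$$
Also, $|X_t|\le|I|n$ for $t\le n$. By (1), for every $\varepsilon>0$ the probability that $\sum_{t\le n}X_t\ge\varepsilon n^2$ is at most $\exp(-\varepsilon^2n/(2|I|^2))$. The Borel–Cantelli Lemma yields $\limsup_n n^{-2}\sum_{t\le n}X_t\le0$ almost surely. Dividing (2) by $n^2$ shows that $R_n(i)^+/n\to0$ almost surely for every $i$. ■

### 3.2 Consistent guesses

We call $g\in J^N$ *consistent* with an observation $o$ at stage $N$ if $o$ is possible after $(i_1,g_1,\dots,i_N,g_N)$, where $i_1,\dots,i_N$ are the actions listed in $o$.

**Lemma 1.** *Consider an $(m,N,\rho)$-revealing play with $\rho>\frac12$, and an observation $o$ that is possible after $h_N$. Every $g\in J^N$ consistent with $o$ agrees with $j=(j_1,\dots,j_N)$ in at least $m$ stages.*

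**Proof.** Assume that $g\ne j$. Let $\sigma$ play $i_1,\dots,i_N$ regardless of the signals. Let $a>0$ and $b>0$ be the probabilities of $o$ when nature plays $j$ and $g$, respectively. Let $\tau$ play $j$ with probability $b/(a+b)$ and $g$ otherwise, by randomizing once at the first stage where they differ.

Given $o$, each of the two sequences has probability $\frac12$. The event in Definition 2 has conditional probability greater than $\frac12$, so it contains both. Thus $g$ and $j$ agree on $A$. ■

### 3.3 Proof of Theorem 1

Let $g^n$ be the first sequence, in some fixed ordering of $J^n$, such that $(g^n_1,\dots,g^n_N)$ is consistent with $o_N$ for every $N\le n$. Almost surely such a sequence exists, because the true one qualifies. On records for which none exists, guess arbitrarily.

Fix any $(\sigma,\tau)$. Almost surely, the play has a sequence $N_m=m+o(m)$ as in Definition 3. For large $n$, let $m=m(n)$ be the largest integer with $N_m\le n$. Then $m\to\infty$ and $m\le N_m\le n<N_{m+1}$. Since $1-m^{-\alpha}>\frac12$, Lemma 1 applied at stage $N_m$ shows that $g^n$ has at least $m$ correct entries. Hence
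$$e_n\le n-m<N_{m+1}-m=o(m)=o(n).\tag{3}$$
By Proposition 1, $\sigma^*$ is regret-free. ■

**Remark 1.** *The proof works with any threshold greater than $\frac12$ in place of $1-m^{-\alpha}$. Neither $\alpha$ nor $(N_m)$ enters the definition of the strategy.*

**Remark 2.** *Inequality (2) also provides a rate of convergence. Taking expectations and applying Jensen's inequality gives, for every guessing rule,*
$$\mathbf E\Big[\max_{i\in I}\frac{R_n(i)^+}{n}\Big]\le\frac1n\sqrt{2|I|\Big(n+2\sum_{t<n}\mathbf E[e_t]\Big)} .$$

## 4 Stochastic information with time delay

Definition 2 ranges over all strategies of nature, and Lemma 1 shows that this is demanding: the signals must rule out every sequence of states that is far from the true one. The Bernoulli signals of [11, Subsection 4.2] need not rule out any sequence, although the main theorem there is meant to include them. The property used in the proof in [11] is that the DM can name $m$ past states by stage $m+o(m)$, with error probability at most $m^{-\alpha}$. We now show that this property suffices as well.

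**Definition 4.** *Consider a rule that uses the DM's record to produce, for every $m$ and at some possibly random stage $N_m$, a list of $m$ distinct stages up to $N_m$ together with a state for each. The rule* identifies the states *if, under every $(\sigma,\tau)$,*

(i) *$N_m=m+o(m)$ almost surely;*

(ii) *$\sum_mq_m<\infty$, where $q_m$ is the probability that the $m^{th}$ list contains a wrong state.*

In particular, (ii) holds if $q_m\le m^{-\alpha}$ for some $\alpha>1$ and all large $m$.

**Theorem 2.** *If some rule identifies the states, then the DM has a regret-free strategy.*

**Proof.** After stage $n$, take the list with the largest index $m$ produced so far, and guess arbitrarily at the stages it omits. By (ii) and the Borel–Cantelli Lemma, almost surely only finitely many lists contain an error. Thus $e_n\le n-m$ for all large $n$. By (i), inequality (3) holds again, and Proposition 1 applies. ■

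**Example 1.** In [11, Subsection 4.2], the signal $s_k$ consists of independently drawn bits $B_k^1,\dots,B_k^k$, where $B_k^t$ has mean $\eta(j_t)$ and $\eta:J\to[0,1]$ is one-to-one. The delay satisfies $\phi(h_k)=k+o(k)$.

Let $\gamma>0$ be the smallest gap between two values of $\eta$, and put $L=\lceil\sqrt m\,\rceil$. The signals $s_1,\dots,s_{m+L}$ have all arrived by stage
$$N_m=\max_{k\le m+L}\phi(h_k)=m+o(m).$$
At that stage, for each $t\le m$, list a state whose $\eta$-value is nearest to the average of $B^t_{m+1},\dots,B^t_{m+L}$. An error requires this average to miss $\eta(j_t)$ by at least $\gamma/2$. By (1), $q_m\le2m\exp(-\gamma^2L/8)$, which is summable. Theorem 2 therefore contains Proposition 3 of [11].

## 5 Application: Approachability and internal regret

The arguments in [11] are phrased in terms of approachability, and ours carry over to that setting. Let $x:I\times J\to\mathbb R^d$ be a vector payoff, extended linearly to mixed actions. Let $C\subseteq\mathbb R^d$ be nonempty, closed and convex, and let $\Pi$ be the Euclidean projection onto $C$. Define
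$$F(y,z)=\langle y-\Pi(y),\,z-\Pi(y)\rangle .$$
*Blackwell's condition* requires that for every $y\in\mathbb R^d$ there be a mixed action $p(y)$ with $F\big(y,x(p(y),j)\big)\le0$ for all $j\in J$. Write $x_t=x(i_t,j_t)$ and $\bar x_n=\frac1n\sum_{t\le n}x_t$.

**Proposition 2.** *Assume Blackwell's condition and the hypothesis of either Theorem 1 or Theorem 2. Then the DM has a strategy under which, for every $\tau$, the distance from $\bar x_n$ to $C$ tends to $0$ almost surely.*

**Proof.** The proofs of both theorems supply a guessing rule with $e_n=o(n)$ almost surely under every pair of strategies. Let $K$ be the convex hull of $x(I\times J)$, and fix $z_0\in K$. At stage $t$ the DM plays $p(y_t)$, where
$$y_t=\frac1t\Big(z_0+\sum_{k<t}x(i_k,g_k^{t-1})\Big)\in K .$$
Note that $t\|y_t-\bar x_t\|\le(e_{t-1}+1)\operatorname{diam}K$.

Put $\pi_t=\Pi(\bar x_t)$ and $v_t=t(\bar x_t-\pi_t)$, with $v_0=0$ and any $\pi_0\in C$. Then
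$$v_t-v_{t-1}=(x_t-\pi_t)+(t-1)(\pi_{t-1}-\pi_t).$$
Since $C$ is convex, $\langle v_t,\pi_{t-1}-\pi_t\rangle\le0$. Therefore
$$\|v_t\|^2-\|v_{t-1}\|^2\le2\langle v_t,v_t-v_{t-1}\rangle\le2tF(\bar x_t,x_t).$$

The map $\Pi$ is non-expansive, so $F$ is bounded and Lipschitz on $K\times K$. Setting $X_t=tF(y_t,x_t)$, we get, for some constant $c$,
$$\|v_n\|^2\le2\sum_{t=1}^nX_t+c\sum_{t=1}^n(e_{t-1}+1),\qquad |X_t|\le ct .$$
As $F$ is affine in its second argument, Blackwell's condition gives $\mathbf E[X_t\mid\mathcal F_{t-1}]\le0$. Exactly as in Proposition 1, inequality (1) and the Borel–Cantelli Lemma show that $\|v_n\|/n\to0$ almost surely. This ratio is the distance from $\bar x_n$ to $C$. ■

Hart and Mas-Colell [8] showed that Blackwell's condition holds for the non-positive orthant and the payoff
$$x(i,j)=\Big(\mathbb I_{i=a}\,\big[U(b,j)-U(a,j)\big]\Big)_{a,b\in I}.$$
Coordinate $(a,b)$ of $\bar x_n$ is the average gain from replacing every past use of $a$ by $b$. Thus, under either hypothesis, the DM also has a strategy that is free of internal regret.
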